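# Exact Propagation with Messages of Bounded Length in Reversible Chains of Continuous Variables

Claude

*Autonomous unpublished manuscript*

## Summary

We ask when the scheme of Jensen, Lauritzen and Olesen (1990) can be run exactly on a chain of continuous variables with boundedly many real parameters per message. The link potential is assumed symmetric, positive, injective and square integrable against the evidence, which comes from an exponential family with an open set of findings. Bounded messages then force the evidence to generate a finite-dimensional Lie algebra. For a continuous link on a connected open subset of $\mathbf R^d$, with evidence $e^{y\cdot x}$ and arbitrary $y$, only Gaussian links remain. For an analytic link on an interval, with $y$ in an unbounded interval, exactly two families remain, the Gaussian and the Bessel links. This classifies the finite-dimensional filters of the corresponding reversible hidden Markov models.

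**Key words:** Belief universe, continuous variables, estimation algebra, exponential family, finite-dimensional filter, junction tree, probability propagation.

## 1 Introduction

Jensen, Lauritzen and Olesen (1990) observed that their propagation scheme remains valid on general state spaces, and they named continuous variables as a direction for further work. To use the scheme in that setting one must be able to store the messages. This is possible in Gaussian models. Later extensions restrict the network and use weak marginals (Lauritzen 1992), or use expansions whose size grows with the number of factors (Moral *et al.* 2001). It is natural to ask which other exact calculi exist.

The question is already difficult when the junction tree is a chain, where it is the problem of finite-dimensional filters. In discrete time, exponential families are known to be necessary under regularity conditions (Sawitzki 1981; Ferrante and Runggaldier 1990). There are sufficient conditions (Runggaldier and Spizzichino 2001), and there are exact filters by growing mixtures for certain reversible signals (Papaspiliopoulos and Ruggiero 2014). Sokoloski (2024) characterizes conjugacy for a single latent variable in an exponential family. These results do not list the possible transition kernels.

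In continuous time the problem has been approached through the estimation algebra (Brockett 1981), and the finite-dimensional algebras of maximal rank have been classified (Yau and Hu 2005). That classification assumes that the algebra is finite-dimensional. The existence of a filter only gives a representation by vector fields, and a Lie algebra of vector fields may have infinite dimension.

We obtain finite dimension, in discrete time, from a feature of the junction tree scheme: messages travel both ways, and the probability of the evidence can be read off in any universe. Suppose that the link satisfies conditions (A1)–(A3) of Section 2, namely symmetry and positivity, square integrability, and injectivity. Let the evidence be $e^{y\cdot T(x)}$ with $y$ in an open set $J$, and suppose that messages of $p$ real numbers suffice on chains of every length. We prove the following.

- On any state space, the spectral components of $T$ generate a Lie algebra of dimension at most $(p+1)^2$ (Theorem 1).
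- If $T$ is bounded, it takes only finitely many values (Theorem 2).
- If the state space is a connected open subset of $\mathbf R^d$, the link is continuous, $T(x)=x$ and $J=\mathbf R^d$, then the link is Gaussian (Theorem 3).
- If the state space is an interval, the link is analytic, $T(x)=x$ and $J$ is unbounded, then the link is Gaussian or of Bessel type (Theorem 4).

Conversely, Gaussian links need at most $2d$ numbers and Bessel links at most three. For the other links covered by Theorem 4 there is a boundary potential for which no compression is possible: the message after $n$ findings needs $n$ numbers.

The two families are classical, and the new part is that there are no others. The Lie theory in Sections 5.1, 5.2 and 5.4 follows the theory of unitary highest weight modules (Harish-Chandra 1955; Nelson 1959; Neeb 2000), and we prove the parts we need. The Airy operator that has to be excluded in Section 5.5 is familiar from the bispectral problem (Duistermaat and Grünbaum 1986).

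Section 2 sets up the problem and Section 3 describes the two calculi. Section 4 constructs the algebra, and Section 5 contains the classification. Section 6 applies it to filtering and discusses the assumptions.

## 2 Definitions and Notation

### 2.1 Chains of belief universes

The nodes $X_0,X_1,\dots$ share a $\sigma$-finite state space $(\mathcal X,\mu)$. The universes are the pairs $\{X_{j-1},X_j\}$, and each carries the same *link potential* $k(x,x')$. A finding $y_j$ at $X_j$ is entered as the evidence function $e^{y_j\cdot T(x_j)}$. Here $T=(T_1,\dots,T_d)$ is measurable, and $y_j$ lies in an open convex set $J\subseteq\mathbf R^d$ containing $0$.

Let $B$ be the integral operator with kernel $k$. We identify functions with multiplication operators. Throughout we assume

- **(A1)** $k(x,x')=k(x',x)>0$;
- **(A2)** $\iint k(x,x')^2e^{2y\cdot T(x)}\,\mu(dx)\mu(dx')<\infty$ for all $y\in J$;
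- **(A3)** $B$ is injective on $L^2(\mu)$.

The operators $E_y=e^{y\cdot T}B$ are then compact, injective and analytic in $y$. In particular $T_iB$ is bounded.

By the Perron–Frobenius theorem (Reed and Simon 1978, Section XIII.12) we can scale $k$ so that $Bh=h$ for a unit vector $h>0$. This eigenvalue is simple, and all others have modulus less than 1.

### 2.2 Messages

Let $X_0$ carry a non-negative boundary potential $m_0\in L^2(\mu)$, $m_0\neq0$. Collecting evidence away from $X_0$ leaves the potential $E_{y_n}\cdots E_{y_1}m_0$ on the separator $\{X_n\}$. By (A1) the factors passed in the opposite direction obey the same recursion.

We say that *messages of length $p$ suffice* if for every $n$ there is a continuous map $s_n:J^n\to\mathbf R^p$ such that findings with the same value of $s_n$ give proportional potentials. The map need not be recursive, and nothing is assumed about how the potential is recovered from it.

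### 2.3 The order of a chain

For $\mathbf y=(y_1,\dots,y_n)$ put
$$m(\mathbf y)=E_{y_n}\cdots E_{y_1}h.$$
Let $\tau(\mathbf y)$ be the span of $m(\mathbf y)$ and its first partial derivatives. Let $r_n$ be the largest dimension of $\tau$ on $J^n$. By analyticity it is attained on a dense open set. Since $m(0,\mathbf y)=m(\mathbf y)$, the sequence $r_n$ is non-decreasing. We call $r=\sup r_n$ the *order* of the chain.

**Proposition 1** *(a) If messages of length $p$ suffice for some $m_0$, then $r\le p+1$. (b) If $r=\infty$ and $m_0=h$, then the message after $n$ findings has length at least $n$.*

**Proof** Suppose that a potential and $q$ of its partial derivatives are linearly independent. Varying those $q$ coordinates slightly gives pairwise non-proportional potentials. So $s_n$ is injective on an open subset of $\mathbf R^q$, and invariance of domain gives $q\le p$.

For (a), precede $\mathbf y$ by $j$ zero findings. Since $B^jm_0\to\langle m_0,h\rangle h$, any linear independence in $\tau(\mathbf y)$ also holds for the chain started at $m_0$ when $j$ is large.

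For (b), suppose $r_{n+1}=r_n$ and take $\mathbf y\in J^n$ with $\dim\tau(\mathbf y)=r_n$. By the constant rank theorem there is a smooth map $g$ from a neighbourhood of $(0,\mathbf y)$ into $J^n$ with $m(\mathbf y')\propto m(g(\mathbf y'))$. Then $m(\mathbf y',z)\propto m(g(\mathbf y'),z)$, so $r_{n+2}=r_{n+1}$. Thus $r_n$ increases strictly until it becomes constant. As $r_0=1$, infinite order implies $r_n\ge n+1$. □

## 3 Two Exact Calculi

A link is *Gaussian* if the state space is $\mathbf R^d$, up to a null set, and $\log k$ is a polynomial of degree two. It is a *Bessel link* if, after an affine change of variable, the state space is $(0,\infty)$ and
$$k(x,x')=Ce^{-a(x+x')}I_\nu\big(b\sqrt{xx'}\big),\qquad \nu>-1,\quad 2a>b>0.$$
Here $I_\nu$ is the modified Bessel function. In both cases $\mu$ is Lebesgue measure and $T(x)=x$.

**Proposition 2** *For every $m_0$, messages of length $2d$ suffice for a Gaussian link, and messages of length 3 suffice for a Bessel link.*

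**Proof** In the Gaussian case, completing squares shows that $E_{y_n}\cdots E_{y_1}$ is proportional to $e^{u\cdot x}B^ne^{v\cdot x}$, with $u$ and $v$ linear in the findings.

In the Bessel case we use Weber's integral (Watson 1944, Section 13.31),
$$\int_0^\infty e^{-cz}I_\nu(b\sqrt{xz})I_\nu(b'\sqrt{zx'})\,dz=\frac1c\,e^{(b^2x+b'^2x')/4c}\,I_\nu\Big(\frac{bb'\sqrt{xx'}}{2c}\Big).$$
It shows that the kernel of the product is proportional to $e^{-ux-vx'}I_\nu(w\sqrt{xx'})$, with $u,v,w$ continuous in the findings. □

We shall recognize these links by their spectra (Andrews *et al.* 1999, Chapter 6). Consider the kernel $\sum\rho^ne_n(x)e_n(x')$ with $0<|\rho|<1$. If the $e_n$ are the Hermite functions, it is Gaussian by Mehler's formula. If they are the Laguerre functions of index $\nu$, the Hille–Hardy formula gives a Bessel link for $\rho>0$. For $\rho<0$ the same formula has the oscillating Bessel function in place of $I_\nu$, so the kernel changes sign.

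**Note:** The Bessel calculus extends to trees of two-node universes. Give the universes potentials $(xx')^{\nu/2}e^{-ax-a'x'}I_\nu(b\sqrt{xx'})$, which are the bivariate gamma densities of Kibble (1941), and give the separators potentials $x^\nu e^{-cx}$. The marginal of the first is proportional to $x^\nu e^{-(a-b^2/4a')x}$. Up to a constant factor, an absorption therefore changes one coefficient of the universe and one of the separator.

## 4 The Algebra of a Chain

In Sections 4 and 5 the order $r$ is finite unless otherwise stated. Let $H$ be the closed complex span of all $m(\mathbf y)$. It is invariant under $B$, under $T_iB$ and under their adjoints, and we restrict these operators to $H$. Let $\mathcal U$ be the space of finite sums of eigenvectors of $B$ in $H$.

### 4.1 Passing messages both ways

Call a non-empty sequence $\mathbf y$ *regular* if $\dim\tau(\mathbf y)=r$. For regular $\mathbf y$,
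$$T_iB^jm(\mathbf y)\in B^j\tau(\mathbf y),\qquad j\ge0.\tag{1}$$
To see this, append $j$ zero findings to $\mathbf y$. The new space $\tau$ contains $B^j\tau(\mathbf y)$, which has dimension $r$ by (A3), so the two spaces are equal. The left side of (1) is a derivative with respect to the last finding.

**Lemma 1** *For $L\ge1$ let $\mathcal C_L$ be the space of bounded operators $C$ on $H$ such that $Cm(\mathbf y)$ and $C^*m(\mathbf y)$ lie in $B^L\tau(\mathbf y)$ for all regular $\mathbf y$. Then $\dim\mathcal C_L\le r^2$.*

**Proof** Fix a regular $\mathbf y^0$. The messages at regular sequences span a dense subspace of $H$. We can therefore choose regular $\mathbf y^1,\dots,\mathbf y^r$ such that the functionals $\langle\cdot,m(\mathbf y^i)\rangle$ separate the points of $B^L\tau(\mathbf y^0)$.

The tuple $(C^*m(\mathbf y^i))_{i\le r}$ lies in a fixed space of dimension $r^2$. Suppose that it vanishes. Then $\langle Cm(\mathbf y),m(\mathbf y^i)\rangle=0$ for all $\mathbf y$ and $i$. Sequences $\mathbf y$ near $(0,\dots,0,\mathbf y^0)$ are regular, and the same functionals separate $B^L\tau(\mathbf y)$. Hence $Cm(\mathbf y)=0$ for these sequences. By analyticity this holds for all sequences, so $C=0$. □

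### 4.2 Finite dimension

**Theorem 1** *Assume (A1)–(A3) and let the order $r$ be finite. Then each $T_i$ maps $\mathcal U$ into itself and is a finite sum of operators $T_{i,\rho}$, with $\rho$ real and non-zero, such that*
$$BT_{i,\rho}B^{-1}=\rho\,T_{i,\rho}.$$
*The identity and the $T_{i,\rho}$ generate a Lie algebra $\mathfrak e$ of dimension at most $r^2$.*

**Proof** Take $L=r^2$. By (1) the $L+1$ operators $B^jT_iB^{L-j}$, $0\le j\le L$, belong to $\mathcal C_L$. By Lemma 1 they satisfy a non-trivial linear relation, with coefficients $c_j$ say. For eigenvectors $e,e'$ with eigenvalues $b,b'$ this gives
$$\langle T_ie,e'\rangle\sum_jc_j(b'/b)^j=0.$$
So only finitely many ratios $\rho=b'/b$ occur. Let $T_{i,\rho}$ be the part of $T_i$ that multiplies eigenvalues by $\rho$. Then $T_{i,\rho}^*=T_{i,1/\rho}$ and $\|T_{i,\rho}B\|\le\|T_iB\|$.

An operator on $\mathcal U$ with an adjoint on $\mathcal U$ acts by duality on all formal series of eigenvectors, and these include $H$. Call such an operator $X$ *tangent* if $Xm(\mathbf y)\in\tau(\mathbf y)$ for all regular $\mathbf y$. By (1), the operator
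$$B^{-j}T_iB^j=\sum_\rho\rho^{-j}T_{i,\rho}$$
is tangent for every $j\ge0$. Inverting a Vandermonde matrix shows that each $T_{i,\rho}$ is tangent.

If $X$ is tangent, then near a regular sequence $Xm=\xi_Xm$, where $\xi_X$ is a first-order differential operator in the findings with analytic coefficients. If $Y$ is also tangent, then $YXm=\xi_X\xi_Ym$. Since $[\xi_X,\xi_Y]$ is again of first order, $[X,Y]$ is tangent. Thus all elements of $\mathfrak e$ are tangent.

The algebra $\mathfrak e$ is closed under adjoints and under conjugation by $B$. Let $V\subseteq\mathfrak e$ be finite-dimensional. For large $L$ the operator $XB^L$ is bounded for all $X\in V$, because one factor $B$ can be moved next to each factor $T_{i,\rho}$. Moreover
$$XB^Lm=B^L(B^{-L}XB^L)m\in B^L\tau,\qquad (XB^L)^*m=B^LX^*m\in B^L\tau.$$
So $V$ embeds in $\mathcal C_L$, and $\dim V\le r^2$. □

### 4.3 Levels and degrees

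Put $N=-\log|B|$ and $\mathfrak f=\mathfrak e+\mathbf CN$. This is a Lie algebra, closed under adjoints, complex conjugation and conjugation by $B$.

The eigenspaces of $N$ are called *levels*. They are finite-dimensional, and the lowest is $\ker N=\mathbf Ch$. An operator $X$ has *degree* $\lambda$ if $[N,X]=\lambda X$. It is *raising* if $\lambda>0$ and *lowering* if $\lambda<0$. Lowering operators annihilate $h$.

Let $\|X\|_L$ be the norm of $X$ on level $L$, taken as zero if there is no such level. For raising $X$ of degree $\lambda$, the identity $X^*X=XX^*+[X^*,X]$ gives
$$\|X\|_L^2\le\|X\|_{L-\lambda}^2+\|[X^*,X]\|_L.\tag{2}$$
In particular, a raising or lowering operator that commutes with its adjoint is zero.

### 4.4 Bounded statistics

**Theorem 2** *Assume (A1)–(A3). If the order is finite and $T$ is bounded, then $T$ takes only finitely many values outside a null set.*

**Proof** All elements of $\mathfrak e$ are now bounded. The skew-Hermitian ones form a real Lie algebra whose inner automorphisms preserve the operator norm. This algebra is therefore compact, and $\mathfrak e$ is reductive.

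By (2) the centre contains no non-zero raising element. So every raising $X\in\mathfrak e$ is a nilpotent element of the semisimple part. The Jacobson–Morozov theorem gives $Y\in\mathfrak e$ with $[Y,X]=2X$. Then $2n\|X^n\|\le2\|Y\|\,\|X^n\|$, so $X^n=0$ for large $n$.

By the Poincaré–Birkhoff–Witt theorem (PBW), the module generated by $h$ is finite-dimensional. It contains $P(T)h$ for every polynomial $P$, and $h>0$. □

## 5 Continuous State Spaces

We now assume in addition

- **(A4)** $\mathcal X$ is a connected open subset of $\mathbf R^d$, $\mu$ is Lebesgue measure, $T(x)=x$, and $x\mapsto k(x,\cdot)$ is continuous into $L^2$.

The elements $u$ of $\mathcal U$ are then continuous, and $e^{y\cdot x}u\in L^2$ for $y\in J$. Since $h^2$ has exponential moments, the polynomial multiples of $h$ are dense in $L^2$. Hence $H=L^2$.

The $\mathfrak f$-module generated by $h$ is dense and $N$-invariant, so it equals $\mathcal U$. By PBW, $\mathcal U$ is spanned by products of raising elements of $\mathfrak f$ applied to $h$. Consequently
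$$\text{an operator commuting with $N$ and all raising elements of $\mathfrak f$ is a scalar.}\tag{3}$$

We also use the following fact, which is seen by writing matrices in an eigenbasis. If a Hermitian $Z$ is diagonalizable on $\mathcal U$, then $\operatorname{ad}Z$ is diagonalizable, with real eigenvalues, on any finite-dimensional invariant space of operators.

### 5.1 Structure of the algebra

**Proposition 3** *The largest nilpotent ideal $\mathfrak n$ of $\mathfrak f$ has a basis $1,a_1,\dots,a_l,a_1^*,\dots,a_l^*$, where $l\ge0$, the $a_i$ are lowering, $[a_i,a_j]=0$ and $[a_i,a_j^*]=\delta_{ij}$.*

*Let $\mathfrak{sp}$ be the symplectic algebra spanned by the symmetrized products of two of the $a_i,a_i^*$. Then $\mathfrak g=\mathfrak f+\mathfrak{sp}$ is a Lie algebra in which $\mathfrak n$ is an ideal, and as a vector space*
$$\mathfrak g=\mathfrak n\oplus\mathfrak{sp}\oplus\mathfrak s.$$
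*Here $\mathfrak s$ is a semisimple ideal, possibly zero, that is closed under adjoints and commutes with $\mathfrak n$.*

**Proof** Consider an abelian ideal of $\mathfrak f$ that is closed under adjoints. By (2) it lies in degree zero. It therefore commutes with all elements of non-zero degree, and by (3) it consists of scalars.

If $\mathfrak n$ had nilpotency class at least three, the next to last non-zero term of its lower central series would be such an ideal. The last term would then vanish, which is absurd. So the class is at most two, and both $[\mathfrak n,\mathfrak n]$ and the centre of $\mathfrak n$ consist of scalars.

The commutator is thus a non-degenerate form on $\mathfrak n/\mathbf C$ that pairs opposite degrees. In degree zero it vanishes, as one sees by applying it to $h$. So the degree-zero part of $\mathfrak n$ is $\mathbf C$. For lowering $a\ne0$ in $\mathfrak n$ we have $[a,a^*]=\|a^*h\|^2$, which is positive by (2). Orthonormalizing in each degree gives the basis.

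The space $\mathfrak j=\mathfrak n+\mathfrak{sp}$ is spanned by products of two elements of $\mathfrak n$. Hence $\mathfrak g$ is a Lie algebra with ideals $\mathfrak n$ and $\mathfrak j$. Every derivation of $\mathfrak n$ that kills $1$ is induced by an element of $\mathfrak j$. So $\mathfrak g=\mathfrak j+\mathfrak l$, where $\mathfrak l$ is the centralizer of $\mathfrak n$, and $\mathfrak j\cap\mathfrak l=\mathbf C$.

The algebra $\mathfrak l/\mathbf C$ is a quotient of $\mathfrak f/\mathfrak n$ and so is reductive. If $Y$ represents a central element of it, then $[\mathfrak g,Y]\subseteq\mathbf C$. Comparing degrees, $Y$ commutes with $N$ and with all raising elements, so it is a scalar by (3). Thus $\mathfrak l=\mathbf C\oplus\mathfrak s$ with $\mathfrak s=[\mathfrak l,\mathfrak l]$ semisimple. □

### 5.2 Multiplication operators

Let $\mathfrak a$ be the centralizer of $x_1,\dots,x_d$ in $\mathfrak g$.

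**Lemma 2** *Every Hermitian $f\in\mathfrak a$ is multiplication by a real continuous function. For $X\in\mathfrak g$, $u,v\in\mathcal U$ and purely imaginary $z$,*
$$\langle e^{zf}Xu,v\rangle=\langle e^{zf}u,(e^{z\operatorname{ad}f}X)^*v\rangle.\tag{4}$$
*If $d=1$ and $f=x$, this also holds for $z\in J$. If $e^{z\operatorname{ad}f}=1$ for one of these $z\ne0$, then $f$ is constant.*

**Proof** For real polynomials $P$ we have $\langle fu,Ph\rangle=\langle u,Pfh\rangle$. So the function $(fu)h-u\overline{fh}$ has exponential moments, and all its moments vanish. It is therefore zero. Taking $u=h$ shows that $fh$ is real, and the first assertion follows.

We next bound the growth of elements of $\mathfrak g$. Level $L$ is spanned by products of $O(L+1)$ raising operators applied to $h$. For Hermitian $Z$ of degree zero these can be chosen as eigenvectors of $\operatorname{ad}Z$, so $\|Z\|_L=O(L+1)$. By (2) the same bound holds for all elements of $\mathfrak g$. Each element changes the level by a bounded amount, so $\|f^nu\|\le C^{n+1}n!$. Hence $e^{\varepsilon|f|}u\in L^2$ for some $\varepsilon>0$.

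Now (4) follows for small $z$ by summing the identities
$$f^nX=\sum_j\binom nj\big((\operatorname{ad}f)^jX\big)f^{n-j}.$$
It extends to the stated $z$ by analytic continuation in a vertical strip.

Finally suppose $e^{z\operatorname{ad}f}=1$, and take $X=N$ and $u=h$ in (4). Then $e^{zf}h$ is orthogonal to $N\mathcal U$, so it is a multiple of $h$. As $f$ is continuous and $\mathcal X$ is connected, $f$ is constant. □

We use two facts about complex matrix Lie algebras (Borel 1991, Sections 4 and 7). First, a derived algebra is algebraic. Second, if an algebraic Lie algebra contains $M$ and $\varphi:\mathbf C\to\mathbf C$ is $\mathbf Q$-linear, then it contains the operator that acts as $\varphi(c)$ on the generalized $c$-eigenspace of $M$.

By Proposition 3, $\operatorname{ad}\mathfrak g$ equals its own derived algebra. Let $A$ be a real linear function of $x$. The two facts give $f_\varphi\in\mathfrak g$ such that $\operatorname{ad}f_\varphi$ acts as $\varphi(c)$ on the generalized $c$-eigenspace of $\operatorname{ad}A$. Each $x_i$ has eigenvalue zero, so $f_\varphi\in\mathfrak a$.

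Taking adjoints exchanges the eigenvalues $c$ and $-\bar c$. If $\varphi$ commutes with complex conjugation, it follows that $\operatorname{ad}f_\varphi^*=\operatorname{ad}f_\varphi$. In that case we take $f_\varphi$ Hermitian.

**Lemma 3** *For every real linear function $A$ of $x$, the eigenvalues of $\operatorname{ad}A$ on $\mathfrak g$ have real part zero.*

**Proof** Otherwise choose a $\mathbf Q$-linear $\ell:\mathbf R\to\mathbf Q$ whose values on the real parts of the eigenvalues are integers, not all zero. Put $\varphi(c)=\ell(\operatorname{Re}c)$. Then $f_\varphi$ is not constant, but $e^{2\pi i\operatorname{ad}f_\varphi}=1$. This contradicts Lemma 2. □

### 5.3 Recognizing a Gaussian link

**Lemma 4** *If $x_1,\dots,x_d\in\mathfrak n$, then the link is Gaussian.*

**Proof** After an affine change of variables the vectors $h,x_1h,\dots,x_dh$ are orthonormal. Then $x_i=b_i+b_i^*$, where $b_i$ is a combination of the $a_j$ and $[b_i,b_j^*]=\delta_{ij}$. So $x$ has standard normal moments under $h^2$, and $h^2$ is the standard normal density. The vectors $(b_1^*)^{n_1}\cdots(b_d^*)^{n_d}h$ are multiples of the Hermite functions.

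A combination of the $a_j$ that commutes with every $b_i^*$ annihilates all these functions, so it is zero. Hence the $b_i^*$ span the raising part of $\mathfrak n$, which is invariant under conjugation by $B$. The matrix of this conjugation is that of $B$ on the span of the $x_ih$, and it is real and symmetric. After a rotation, $Bb_i^*B^{-1}=\rho_ib_i^*$. Thus $B$ has eigenvalues $\prod\rho_i^{n_i}$ on the Hermite functions, and Mehler's formula applies. □

### 5.4 Several dimensions

We need one calculation. Let $X$ be raising and $Z$ Hermitian, with $[Z,X]=X$, $[X^*,X]=\pm2Z$ and $Zh=\zeta h$. Moving $X^*$ through $X^n$ gives
$$\|X^nh\|^2=\pm\,n(2\zeta+n-1)\,\|X^{n-1}h\|^2.\tag{5}$$

**Theorem 3** *Assume (A1)–(A4) with $J=\mathbf R^d$. Then the order is finite if and only if the link is Gaussian. In particular, messages of bounded length suffice exactly for Gaussian links.*

**Proof** In view of Propositions 1 and 2 and Lemma 4, it remains to show that, when the order is finite, every real linear function $A$ of $x$ lies in $\mathfrak n$.

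*Roots.* Write $N=\sum\lambda_ia_i^*a_i+N_{\mathfrak s}+\text{const}$ with $N_{\mathfrak s}\in\mathfrak s$. Choose a maximal commuting family of Hermitian elements of $\mathfrak{sp}\oplus\mathfrak s$ containing $N_{\mathfrak s}$ and the $a_i^*a_i+\frac12$. Its members preserve levels, so they are diagonalizable and span a Cartan subalgebra $\mathfrak t$.

For a root $\alpha$ with root vector $X_\alpha$, the operators $X_\alpha$ and $X_\alpha^*$ generate a copy of $\mathfrak{sl}_2$. Call $\alpha$ *compact* if $\alpha([X_\alpha,X_\alpha^*])>0$. A non-compact copy acts trivially on every finite-dimensional invariant subspace of $\mathcal U$. In particular all roots of degree zero are compact.

Since $\operatorname{ad}X_\alpha$ is nilpotent, $X_\alpha$ is locally nilpotent on $\mathcal U$ as soon as some power of it kills $h$. This happens if its degree is not positive. By (5), with the minus sign, it also happens if $\alpha$ is compact.

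Let $\Delta$ be the set of the remaining roots, which are non-compact and raising. For $\alpha\in\Delta$ we have $X_\alpha h\ne0$. Otherwise both $X_\alpha$ and $X_\alpha^*$ would be locally nilpotent, and the non-compact copy would act trivially on $\mathcal U$. Hence (5) holds with the plus sign and $\zeta>0$, and
$$\|X_\alpha^nh\|\ge c^nn!\quad\text{for some }c>0\qquad(\alpha\in\Delta).\tag{6}$$

*A separating element.* The reflection in a compact root is induced by the operator $e^Xe^{-X^*}e^X$ on $\mathcal U$, with $X$ a normalized root vector. It preserves local nilpotence and therefore preserves $\Delta$.

Average $N_{\mathfrak s}$ over the group generated by these reflections, and call the result $Z_{\mathfrak s}$. Compact roots vanish on $Z_{\mathfrak s}$, while the roots of $\mathfrak s$ that lie in $\Delta$ are positive on it. For large $t$, put
$$Z=\sum a_i^*a_i+tZ_{\mathfrak s}.$$
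The eigenvalue of $\operatorname{ad}Z$ is at least 2 on the root spaces from $\Delta$, zero on compact root spaces, and $0$ or $\pm1$ on $\mathfrak n$.

*Only compact roots occur in $A$.* Decompose $A$ into weight vectors of $\mathfrak t$, and suppose that a non-compact root occurs. As $A$ is Hermitian, a root in $\Delta$ occurs. Maximizing the value on $Z$ shows that some $\alpha\in\Delta$ is a vertex of the convex hull of the weights that occur.

If $A_\alpha$ is the corresponding component, then $A_\alpha^nh$ is a weight component of $A^nh$. Weight spaces are orthogonal, so (6) gives $\|A^nh\|\ge c^nn!$. It follows that $\int\cosh(tA)h^2\,dx=\infty$ for large $t$. This contradicts $J=\mathbf R^d$.

Thus $A=A'+K$, where $A'\in\mathfrak n$ and $K$ is a Hermitian element of the centralizer of $Z$ in $\mathfrak{sp}\oplus\mathfrak s$. This centralizer is spanned by $\mathfrak t$ and locally nilpotent root vectors, so by PBW it acts locally finitely. Hence $K$ is diagonalizable on $\mathcal U$, and $\operatorname{ad}K$ is diagonalizable with real eigenvalues.

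Since $\mathfrak n$ is a nilpotent ideal, $\operatorname{ad}A$ has the same eigenvalues as $\operatorname{ad}K$. By Lemma 3 they all vanish. So $K=0$ and $A\in\mathfrak n$. □

### 5.5 One dimension

For a scalar state we can allow the findings to be confined to a half-line, as they are for gamma observations. The second calculus then appears.

**Theorem 4** *Assume (A1)–(A4) with $d=1$. Suppose that $J$ is unbounded and that $x\mapsto k(x,\cdot)$ is real analytic into $L^2$. Then the order is finite if and only if the link is Gaussian or a Bessel link. For every other link, messages of bounded length do not suffice for any $m_0$, and for $m_0=h$ the message after $n$ findings needs $n$ numbers.*

The elements of $\mathcal U$ and the functions in $\mathfrak a$ are now analytic. We first show that the algebra consists of differential operators.

**Lemma 5** *Under these assumptions and with finite order, $\operatorname{ad}x$ is nilpotent on $\mathfrak g$. Every element of $\mathfrak g$ acts as a differential operator with analytic coefficients, and its adjoint acts as the formal adjoint.*

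**Proof** Suppose that $\operatorname{ad}x$ is not nilpotent. By Lemma 3 there is $X\ne0$ with $[x,X]=i\omega X$, where $\omega\neq0$ is real. Choose a $\mathbf Q$-linear $\ell:\mathbf R\to\mathbf Q$ that is integer-valued on the imaginary parts of the eigenvalues and has $\ell(\omega)\ne0$. Put $\varphi(c)=i\ell(\operatorname{Im}c)$ and
$$g=\ell(\omega)x-\omega f_\varphi.$$
Then $g\in\mathfrak a$ is Hermitian and commutes with $X$.

If $g$ is constant, then $e^{z\operatorname{ad}x}=1$ for all integer multiples $z$ of $2\pi\ell(\omega)/\omega$. Some non-zero multiple lies in $J$, which contradicts Lemma 2.

If $g$ is not constant, apply (4) to the element $tg+sx$, with $z=i$ and $v=h$. Writing $w_1=(Xu)h$ and $w_2=u\overline{X^*h}$, we get for all real $s,t$
$$\int e^{itg+isx}w_1\,dx=e^{-s\omega}\int e^{itg+isx}w_2\,dx.$$
The level sets and the critical set of $g$ are discrete. Uniqueness of Fourier transforms in $t$ gives, for almost every $c$,
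$$\sum_{g(x)=c}e^{isx}\frac{w_1(x)}{|g'(x)|}=e^{-s\omega}\sum_{g(x)=c}e^{isx}\frac{w_2(x)}{|g'(x)|}.$$
Both sums converge absolutely. The identity holds first for all rational $s$, and then by continuity for all $s$.

As $s\omega\to\infty$ the left side tends to zero. Its coefficients are the mean values of its products with exponentials, so they all vanish. Thus $w_1=0$ for every $u$, and $X=0$. This contradiction proves nilpotence.

Now let $X\in\mathfrak g$, and put $Y_0=X^*$ and $Y_{j+1}=[Y_j,x]$. Only finitely many $Y_j$ are non-zero, and for polynomials $P$
$$X^*(Ph)=\sum_jP^{(j)}\,Y_jh/j!.$$
Pair this with $u\in\mathcal U$. After extension by zero to $\mathbf R$, the distributions
$$(Xu)h\qquad\text{and}\qquad\sum_j(-\partial)^j\big(u\,\overline{Y_jh}\big)/j!$$
have the same moments. Their Fourier transforms are analytic in a strip, so the distributions are equal. Hence $X$ is a differential operator. So is $X^*$, and a differential operator is determined by its values on polynomial multiples of $h$. The two displayed formulas therefore show that $X$ and $X^*$ are formal adjoints. □

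**Proof of Theorem 4** By Propositions 1 and 2 we need only identify the links of finite order. There are three cases.

*Case 1: $\mathfrak n$ contains a non-constant function.* Then it contains a real one, $q$. By Proposition 3, $q$ has a non-degenerate normal distribution under $h^2$, so it maps $\mathcal X$ onto $\mathbf R$.

Choose $D\in\mathfrak n$ with $[D,q]=1$. It has order one, and its leading coefficient $a$ satisfies $aq'=1$. Thus $q$ is a coordinate on $\mathcal X$. Now $[D,x]=dx/dq$ lies in $\mathfrak n$, so $[D,[D,x]]=d^2x/dq^2$ is a scalar. A polynomial of degree at most two that is injective on $\mathbf R$ is linear. Hence $x\in\mathfrak n$, and the link is Gaussian by Lemma 4.

*Case 2: $\mathfrak n\ne\mathbf C$, but all functions in $\mathfrak n$ are constant.* We show that this is impossible. Take repeated commutators of a non-scalar element of $\mathfrak n$ with $x$. This shows that its leading coefficient is constant and that some operator $\partial+g$ lies in $\mathfrak n$. Taking the real part and subtracting the adjoint gives $\partial\in\mathfrak n$.

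Every element of $\mathfrak n$ has a scalar commutator with $\partial$, so it has the form $\alpha x+P(\partial)$ with $P$ a polynomial. As $\partial$ is not central in $\mathfrak n$, some element $Y=x+P(\partial)$ occurs. Then $P'(\partial)=[Y,x]$ lies in $\mathfrak n$, and $P''(\partial)=[P'(\partial),Y]$ is a scalar. Similarly any $Q(\partial)\in\mathfrak n$ has $Q'$ constant. Hence
$$\mathfrak n=\operatorname{span}\{1,\ \partial,\ x+\gamma\partial^2\},\qquad\gamma\ne0.$$

Choose a non-zero real lowering element of $\mathfrak n$. By (2) it does not lie in the span of $1$ and $\partial$. It kills $h$, so
$$\gamma h''+\beta h'+(x+\delta)h=0$$
with real constants. In particular $h$ extends to an entire function.

As $\partial$ is skew-symmetric on $\mathcal U$, we have $\int_{\mathcal X}(Pu^2)'\,dx=0$ for all polynomials $P$ and real $u\in\mathcal U$. Infinite endpoints contribute nothing to this integral. Taking $u=h$ and $u=h'$ shows that both vanish at any finite endpoint, which would force $h=0$. So $\mathcal X=\mathbf R$.

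After an exponential factor is removed and the variable rescaled, the equation for $h$ is Airy's. Every real solution has infinitely many zeros on $\mathbf R$. This contradicts $h>0$.

*Case 3: $\mathfrak n=\mathbf C$.* Then $\mathfrak g=\mathfrak f=\mathbf C\oplus\mathfrak s$. After a translation, $x$ is a non-zero nilpotent element of $\mathfrak s$. By the Jacobson–Morozov theorem there are $D,F\in\mathfrak s$ with
$$[D,x]=2x,\qquad[x,F]=D,\qquad[D,F]=-2F.$$
The leading terms of $D$ and $F$ are therefore $2x\partial$ and $-x\partial^2$.

Let $f\in\mathfrak s$ be a highest weight vector for this triple, of weight $2e$, where $2e$ is a non-negative integer. It is a function satisfying $xf'=ef$, so locally it is a multiple of $|x|^e$. The value $e=0$ is excluded because $\mathfrak s$ contains no non-zero scalar. For $e>0$,
$$[f,[f,F]]=-2xf'^2$$
is another highest weight vector, with exponent $2e-1$. This excludes $e=\frac12$. Applied to the largest exponent, it also excludes $e>1$. So $x$ spans the highest weight vectors, and $\mathfrak s\cong\mathfrak{sl}_2$.

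Decomposing by degree, $\mathfrak s$ has a basis $X,Z,X^*$ as in (5), and the vectors $X^nh$ span $\mathcal U$. As $\mathcal U$ is infinite-dimensional, the sign in (5) is plus and $\zeta>0$. After multiplying $X$ by a phase we have $x=\alpha(X+X^*)+\beta Z$ with $\alpha,\beta$ real. The eigenvalues of $\operatorname{ad}x$ are $0$ and $\pm(\beta^2-4\alpha^2)^{1/2}$, so $\beta=\pm2\alpha$. Rescaling the state, and changing the sign of $X$ if necessary, gives
$$x=2Z+X+X^*.$$

Put $\nu=2\zeta-1>-1$. In the orthonormal basis obtained from the $X^nh$, the matrix of $x$ has diagonal entries $2n+\nu+1$ and adjacent entries $\sqrt{n(n+\nu)}$. This is the Laguerre recurrence. So $h^2$ is a gamma density, $\mathcal X=(0,\infty)$, and the basis consists of the Laguerre functions up to constant factors.

Finally, conjugation by $B$ preserves $\mathfrak s$ and degrees, so $BXB^{-1}=\rho X$. Thus $B$ has eigenvalue $\rho^n$ on the $n$th Laguerre function. By the Hille–Hardy formula and the positivity of $k$, we have $\rho>0$ and $k$ is a Bessel link. □

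## 6 Consequences for Filtering

Consider a hidden Markov chain whose transition density $P(x,x')$ is reversible with respect to a positive function $\pi$. Let the observations have density proportional to $e^{y\cdot T(x)-\psi(x)}$ as a function of $x$, for $y\in J$. Put $w=\pi^{1/2}e^{-\psi/2}$ and
$$k(x,x')=\frac{w(x)}{w(x')}\,P(x,x')\,e^{-\psi(x')}.$$
This kernel is symmetric. If the initial density is $wm_0$, the filtering density is proportional to $wE_{y_n}\cdots E_{y_1}m_0$.

Suppose that $m_0\in L^2$ and that $k$ satisfies the assumptions of Theorem 3. Then the filter is determined by a continuous statistic of bounded dimension exactly when $k$ is Gaussian. Under the assumptions of Theorem 4 this holds exactly when $k$ is Gaussian or a Bessel link. With normal observation noise the Gaussian case contains the Kalman filter, and the freedom in $w$ gives transforms of the kind found by Beneš (1981).

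Theorem 2 applies to compact state spaces such as circles, spheres and closed simplices. On a connected compact space with $\mu$ of full support, (A1)–(A3) exclude a finite-dimensional filter for every non-constant continuous $T$.

Note the following points about the assumptions:

a) Injectivity cannot be dropped. A link of finite rank always admits messages of bounded length.

b) Square integrability cannot be dropped. Let $k(x,x')=f(x-x')$, where $f$ is the density of a normal variable plus the difference of two Poisson variables of equal mean, all independent and the normal one centred. Put $t_j=y_j+\dots+y_n$. For compactly supported $m_0$, moving the evidence through the convolutions shows that the message is determined by $t_1$, $\sum t_j$, $\sum e^{t_j}$ and $\sum e^{-t_j}$.

c) Without symmetry, one direction alone can be cheap for a large class of links. If $k(x,x')=f(x'-\rho x)$, exponentials are mapped to exponentials for any density $f$ with exponential moments. Lemma 1 needs both directions.

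d) The findings must range over an open set, so count observations are not covered.

## 7 Conclusion

Under conditions (A1)–(A3), exact propagation with bounded messages implies that a Lie algebra attached to the chain is finite-dimensional. The reason is that messages from the two ends of the chain can be paired with each other. Under the further assumptions of Theorems 3 and 4 this leaves only the Gaussian and the Bessel links.

We have not classified non-reversible chains, states of which only a part enters the evidence, or vector states whose findings are confined to a cone. Theorem 1 applies in the last two cases and reduces them to questions about finite-dimensional Lie algebras.
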